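# A Square-Root Threshold for Finite Adaptability in Multi-stage Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

In this paper, we study how many solutions a finitely adaptable policy needs in the multi-stage adaptive linear problem of Bertsimas, Goyal and Sun, with continuous variables and nonnegative right-hand sides that evolve along an uncertainty network. Their policy keeps one solution for each path of the network. Suppose that $r$ rows have an uncertain right-hand side, the number of other rows being unrestricted, and let $\theta_r=\lfloor\sqrt r\rfloor+(\sqrt r-\lfloor\sqrt r\rfloor)^2$. For every fixed approximation ratio below $\theta_r$, we construct instances on which that ratio requires a number of solutions proportional to the number of paths. These instances have size polynomial in the number of stages and exponentially many paths. Conversely, for every ratio above $\sqrt r$, there exists a policy whose number of solutions depends only on $r$ and the ratio. The threshold for a horizon-independent number of solutions is therefore exactly $\sqrt r$ when $r$ is a perfect square, and within $1/4$ of $\sqrt r$ in general. When the uncertainty lies in one semidefinite constraint of order $n\ge20$, a static solution achieves ratio $n$, while ratio $n/20$ can already require a number of solutions proportional to the number of paths.

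*Key words:* robust optimization; adaptive optimization; finite adaptability; lower bounds

*MSC2020 Subject Classification:* Primary: 90C17, 90C47

## 1. Introduction.

In many planning problems, information about demand arrives gradually and decisions must be taken along the way. Adjustable robust optimization (Ben-Tal et al. [2]) lets each decision depend on everything observed so far and minimizes the worst-case cost. An optimal policy may prescribe a different decision for every history. Finite adaptability, introduced by Bertsimas and Caramanis [3], instead prepares a short list of decisions and selects from it as the uncertainty unfolds.

The required length of the list has mostly been studied for two stages. Hanasusanto et al. [9] and Kurtz [14] bound the number of solutions needed for optimality with integer recourse. Kedad-Sidhoum et al. [12] give a continuity condition under which the cost converges to the optimum as the list grows. El Housni and Goyal [8] show that, with uncertain packing constraints, a list of polynomial length can leave a gap that is polynomial in the dimension.

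Fewer guarantees are known for many stages. Thomä et al. [16] obtain the ratio $2\sqrt d+1$ with piecewise affine policies, extending the two-stage square-root bound of Bertsimas and Goyal [5]. Here $d$ counts the uncertain parameters of all stages together, and the policy generally takes infinitely many values. Wang et al. [17] limit the number of revisions along a scenario rather than the number of solutions.

Our starting point is the work of Bertsimas, Goyal and Sun [6]. They describe the uncertainty by a layered network whose nodes carry convex sets. They show that one solution per path suffices for the ratio $1+\rho/s$, where $s$ measures the symmetry of the sets and $\rho$ their position in the orthant. They also observe that a recombining network can have exponentially many paths. This leaves two questions.

(i) If only a few right-hand sides are uncertain, can the same guarantee be obtained with far fewer solutions than paths?

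(ii) What is the best guarantee available from a number of solutions that does not grow with the horizon or the network?

In this paper, we show that both answers are governed by the square root of the number of uncertain rows.

## 2. Models and preliminaries.

In this section, we state the model of [6] and define the size of a policy. We then introduce the example on which our lower bounds are built. Throughout, $\boldsymbol e_i$ is a coordinate vector and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Multi-stage optimization model.

The uncertainty network of a $K$-stage problem has layers $1,\dots,K-1$, with arcs from each layer to the next. Layer 1 is a single root, from which every node is reachable. Nodes in layer $K-1$ are *terminal*, and every other node $v$ has a nonempty set $S(v)$ of successors. Let $\mathcal P$ be the set of paths from the root to a terminal node. Each node $v$ carries a nonempty compact convex set $\mathcal U_v\subset\mathbb R^m_+$.

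A scenario $\omega$ consists of a path $(v_1,\dots,v_{K-1})\in\mathcal P$ and vectors $\boldsymbol b_k\in\mathcal U_{v_k}$. We write $\omega[k]$ for its first $k$ nodes and vectors, which are known in Stage $k+1$, and $\boldsymbol b(\omega)=\sum_k\boldsymbol b_k$. The adaptive problem is

$$
\begin{aligned}
z_{\rm Adapt}=\inf_{\boldsymbol x,\boldsymbol y_k(\cdot)}\ \ &\boldsymbol c^T\boldsymbol x+\sup_\omega\sum_{k=1}^{K-1}\boldsymbol d_k^T\boldsymbol y_k(\omega[k])\\
\text{s.t.}\ \ &\boldsymbol A\boldsymbol x+\sum_{k=1}^{K-1}\boldsymbol B_k\boldsymbol y_k(\omega[k])\ge\boldsymbol b(\omega),\quad\forall\omega .
\end{aligned}\tag{2.1}
$$

Each variable is continuous and either free or nonnegative. The matrices and costs may have any sign. We assume that $z_{\rm Adapt}$ is finite. It is then nonnegative, because a feasible policy remains feasible when multiplied by a factor larger than one.

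Row $i$ is *uncertain* if $b_i(\omega)$ is not the same in all scenarios. Demand rows are typically uncertain, while balance rows are not.

### 2.2 Finitely adaptable solutions.

Let $z_N$ be the infimum in (2.1) over policies in which each $\boldsymbol y_k$ takes at most $N$ values. The choice among these values may be any function of $\omega[k]$. A *plan* of a policy is the whole sequence of decisions that it takes in some scenario. A policy with at most $N$ plans has at most $N$ solutions in each stage. Define

$$
\alpha^*(r)=\inf\{\alpha\ge1 \mid \exists N:\ z_N\le\alpha\, z_{\rm Adapt}\ \text{for every instance with at most } r \text{ uncertain rows}\}.
$$

The same $N$ must work for all horizons, networks and data.

For comparison, we recall the bound of [6]. The symmetry of a set $\mathcal U$ is the largest $s$ such that $\boldsymbol u_0+s(\boldsymbol u_0-\mathcal U)\subseteq\mathcal U$ for some $\boldsymbol u_0\in\mathcal U$. Its translation factor is the least $\rho\ge0$ with $\mathcal U-(1-\rho)\boldsymbol u_0\subset\mathbb R^m_+$. For a singleton we take $s=1$ and $\rho=0$. If $s$ is the smallest symmetry and $\rho$ the largest translation factor in the network, Theorem 6.1 of [6] states that

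$$
z_{|\mathcal P|}\le\left(1+\frac\rho s\right)z_{\rm Adapt}.\tag{2.2}
$$

### 2.3 Example: a distribution problem.

A *labelled network* is a layered network with two kinds of labels. Each terminal node $u$ carries vectors $\boldsymbol\xi_u,\boldsymbol\pi_u\in\mathbb R^r_+$ with $\boldsymbol\pi_u^T\boldsymbol\xi_u=1$. Each other node carries a probability distribution on its successors, and these distributions define a random walk. The walk and the vectors $\boldsymbol\pi_u$ are used only in the analysis.

We use the network both as the uncertainty network and as a shipping network. Set $\mathcal U_u=\{\boldsymbol\xi_u\}$ at terminal nodes, padded with zeros for the balance rows below, and $\mathcal U_u=\{\boldsymbol 0\}$ elsewhere.

The planner buys $x$ units of material and places $y_1$ units at the root. For $k\ge2$, after observing $v_k$, the planner ships amounts $y_{uu'}$ on the arcs entering layer $k$. These amounts form $\boldsymbol y_k$. A unit that reaches a terminal node $u$ becomes the product bundle $\boldsymbol\xi_u$. Write $I(u)$ for the amount that arrives at $u$. The problem is to minimize $x$ over nonnegative variables subject to

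$$
\begin{aligned}
&x-y_1\ge0,\\
&I(u)-\sum_{u'\in S(u)}y_{uu'}\ge0\quad\text{for all nonterminal }u,\\
&\sum_{u\text{ terminal}}I(u)\,\boldsymbol\xi_u\ge\boldsymbol\xi_{v_{K-1}}.
\end{aligned}\tag{2.3}
$$

Only the last $r$ rows can be uncertain. Sending one unit along the observed path is feasible and costs 1.

### 2.4 The substitution factor $a(u,v)$.

We next measure how useful material at $u$ is when the observed node is $v$. For nodes in the same layer, define

$$
a(u,v)=\begin{cases}\boldsymbol\pi_v^T\boldsymbol\xi_u,& u,v\text{ terminal},\\[2pt]
\mathbb E_{v'}\Big[\max_{u'\in S(u)}a(u',v')\Big],&\text{otherwise},\end{cases}\tag{2.4}
$$

where $v'$ is the random successor of $v$. Equivalently, start the walk at $v$ and a token at $u$. The token makes its $t$-th move after seeing the first $t$ moves of the walk. It earns $\boldsymbol\pi_{\bar v}^T\boldsymbol\xi_{\bar u}$ if it ends at $\bar u$ and the walk ends at $\bar v$. Then $a(u,v)$ is its optimal expected reward.

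**LEMMA 2.1** *Consider a feasible policy for (2.3). After any history ending at a node $v$,*

$$
\sum_u I(u)\,a(u,v)\ge1,
$$

*where the sum runs over the layer of $v$.*

PROOF. If $v$ is terminal, multiply the demand rows by $\boldsymbol\pi_v$. Otherwise, fix $v'\in S(v)$ and consider the shipments made when $v'$ is observed. Backward induction and the balance rows give

$$
1\le\sum_{u'}I(u')\,a(u',v')\le\sum_uI(u)\max_{u'\in S(u)}a(u',v').
$$

The amounts $I(u)$ on the right do not depend on $v'$. Taking the expectation over $v'$ proves the claim. □

## 3. Our contributions.

Let

$$
\theta_r=\lfloor\sqrt r\rfloor+\big(\sqrt r-\lfloor\sqrt r\rfloor\big)^2 .
$$

Our two main results, Theorems 4.1 and 5.1, give

$$
\sqrt r-\tfrac14\ \le\ \theta_r\ \le\ \alpha^*(r)\ \le\ \sqrt r .\tag{3.1}
$$

In particular, $\alpha^*(r)=\sqrt r$ for every perfect square $r$.

**Lower bound.** For each $1\le\alpha<\theta_r$, we construct $K$-stage instances of size polynomial in $K$ with at least $K^{K/2}$ paths, on which every $\alpha$-approximate policy has $\Omega(|\mathcal P|)$ solutions in the last stage. The number $r$ stays fixed, while the number of rows with zero right-hand side grows with $K$. The effect already appears for $r=2$, where $\theta_2=4-2\sqrt2\approx1.17$.

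**Tightness.** For $0<\varepsilon\le1$, the ratio $(1+\varepsilon)\sqrt r$ is always achievable with $\exp(O((r/\varepsilon)^8))$ plans. This count does not depend on the horizon, the network, the shape of the sets or the size of the linear program. The result is an existence statement, and we do not give an efficient algorithm.

**Consequence for the symmetry bound.** If $1+\rho/s<\theta_r$, the count $|\mathcal P|$ in (2.2) is optimal in the worst case, up to a constant factor. This covers perfectly symmetric sets as soon as $r\ge5$. If $1+\rho/s>\sqrt r$, the count can be replaced by a number that depends only on $r$ and $\rho/s$.

**Extension.** For one uncertain semidefinite constraint, policies with $o(|\mathcal P|)$ solutions improve the worst-case guarantee of a static solution by at most a constant factor.

**Techniques.** Several ingredients are borrowed. Averaging and scaling the plans of a good policy is the method of [4, 6]. Our mixing rules are the causal kernels of optimal transport (see Backhoff et al. [1]). Graphs of polynomials were used as sets with small intersections by Kautz and Singleton [11]. The factorization in (5.4) is the one behind the conservation law for directed information of Massey and Massey [15]. To our knowledge, the timing construction of Section 4.1 and the use of this factorization to build a policy are new.

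**Outline.** Section 4 proves the lower bound and Section 5 the matching upper bound. Section 6 treats the semidefinite cone.

## 4. Lower bound for the multi-stage adaptive problem.

In this section, we show that a ratio below $\theta_r$ can require a constant fraction of the solutions used in (2.2).

**THEOREM 4.1** *Let $r\ge2$ and $1\le\alpha<\theta_r$. There is $\kappa>0$ such that, for all sufficiently large $K$, some $K$-stage instance of (2.1) has the following properties.*

(i) *At most $r$ rows are uncertain, every uncertainty set is a singleton, and $z_{\rm Adapt}=1$.*

(ii) *There are $O(K^7)$ nodes, arcs, variables and rows, and $|\mathcal P|\ge K^{K/2}$.*

(iii) *In every feasible policy of cost at most $\alpha$, the last-stage decision takes at least $\kappa|\mathcal P|$ values.*

*The constants depend only on $r$ and $\alpha$.*

### 4.1 Construction.

Call a family of labelled trees of equal depth *$\beta$-separated* if their roots satisfy $a(v,v)\le1$, and $a(u,v)\le\beta$ for $u\ne v$. We first build arbitrarily large separated families. The trees all have the same leaves. Each reveals two pieces of information, and a tree that reveals the first piece later reveals the second piece earlier.

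**LEMMA 4.1** *For every $r\ge2$ and every $M$, there is a $(1/\theta_r)$-separated family of $M$ trees.*

PROOF. Let $\boldsymbol h\in[0,1]^r$ have $\lfloor\sqrt r\rfloor$ entries equal to 1, one entry equal to $\sqrt r-\lfloor\sqrt r\rfloor$, and all other entries zero. Its entries sum to $\sqrt r$, and $\|\boldsymbol h\|^2=\theta_r$. Let $\boldsymbol h^1,\dots,\boldsymbol h^r$ be its cyclic shifts.

For $j=1,\dots,M$, tree $j$ has depth $2M$ and branches at only two steps. At step $j$, the walk draws $\sigma\in\{1,\dots,r\}$ uniformly. At step $2M+1-j$, it draws $i$ from the support of $\boldsymbol h^\sigma$ with probability $(h^\sigma_i)^2/\theta_r$. The leaf $(\sigma,i)$ has labels

$$
\boldsymbol\xi=h^\sigma_i\boldsymbol e_i,\qquad\boldsymbol\pi=\boldsymbol e_i/h^\sigma_i .
$$

Let the walk move in tree $j$ and the token in tree $j'$. If the token ends at $(\sigma',i')$, it earns $h^{\sigma'}_i/h^\sigma_i$ when $i'=i$, and zero otherwise.

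Suppose $j'\le j$. The token chooses $\sigma'$ before $i$ is drawn, so its expected reward is at most

$$
\mathbb E\big[(\boldsymbol h^\sigma)^T\boldsymbol h^{\sigma'}\big]/\theta_r .
$$

This is at most 1 by the Cauchy–Schwarz inequality. If $j'<j$, then $\sigma'$ is also chosen before $\sigma$ is drawn. Every entry of $\mathbb E[\boldsymbol h^\sigma]$ is $1/\sqrt r$, so the bound equals $1/\theta_r$.

Suppose $j'>j$. The token chooses both $\sigma'$ and $i'$ before $i$ is drawn. Given $\sigma,\sigma',i'$, its expected reward is $h^\sigma_{i'}h^{\sigma'}_{i'}/\theta_r\le1/\theta_r$. □

We now place a recombining network in front of a separated family.

**PROPOSITION 4.1** *Let $q\ge4$ be a prime power, and suppose that a $\beta$-separated family of $q^2$ trees is given. If $1\le\alpha<1/(\beta+4/q)$, then the conclusions of Theorem 4.1 hold, with constants that depend on the family and on $\alpha$.*

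PROOF. Let $D$ be the depth of the trees. Put

$$
\varepsilon=\tfrac12\left(\frac1\alpha-\beta-\frac4q\right),\qquad q_j=q^{2^j}.
$$

Let $j_0$ be the least index with $q_{j_0}\ge16/\varepsilon$, and $H$ the least index with $q_H\ge4K/\varepsilon$. Put $L=K-3-D-H$. For large $K$ we have $H>j_0$, $q_H\le(4K/\varepsilon)^2$ and $L\ge K/2$.

*The network.* We build layers $V_0,V_1,\dots,V_{H+L}$ backward in time. Layer $V_0$ consists of the roots of the given trees.

- For $j<H$, layer $V_j$ has $q_j^2$ nodes, which we identify with the plane over the field of order $q_j$. Layer $V_{j+1}$ has one node for each polynomial of degree at most 3 over this field. It thus has $q_j^4=q_{j+1}^2$ nodes.
- For $H\le j<H+L$, identify $V_j$ with the plane over the field of order $q_H$. Layer $V_{j+1}$ has one node for each polynomial of degree at most 1, and so again has $q_H^2$ nodes.

In both cases, the successors of a polynomial are the points of its graph. Finally, add a root whose successors are all the nodes of $V_{H+L}$. At each new node, the walk picks a successor uniformly. The network has $K-1$ layers, $O(Kq_H^3)=O(K^7)$ arcs, and at least $q_H^L\ge K^{K/2}$ paths.

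Two distinct nodes of $V_{j+1}$ share at most a fraction $\delta_j$ of their successors, where $\delta_j=3/q_j$ for $j<H$ and $\delta_j=1/q_H$ otherwise. We have $\sum_{j\ge i}3/q_j\le3/(q_i-1)\le4/q_i$ and $L/q_H\le\varepsilon/4$. Hence

$$
\sum_{j\ge0}\delta_j\le\frac4q+\varepsilon,\qquad\sum_{j\ge j_0}\delta_j\le\frac\varepsilon2 .\tag{4.1}
$$

By (2.4), the bound $a\le1$ passes from $V_0$ to every $V_j$ and to the root. Suppose that $a\le\beta_j$ for distinct nodes of $V_j$, and let $u\ne v$ lie in $V_{j+1}$. The maximum in (2.4) is at most $\beta_j$ unless $v'\in S(u)$, so $a(u,v)\le\beta_j+\delta_j$. By induction and (4.1),

$$
a(u,v)\le\beta+\frac4q+\varepsilon=\frac1\alpha-\varepsilon\qquad\text{for distinct }u,v\in V_j .\tag{4.2}
$$

*The instance.* Take problem (2.3) on this network. For each node $u$ of the layers $V_j$, add a last-stage variable $t_u$ and impose $t_u=I(u)$ by two rows with zero right-hand side. One may think of $t_u$ as an end-of-horizon settlement for the amount handled at $u$. Following the observed path still costs 1, and Lemma 2.1 at the root shows that this is optimal. This proves (i) and (ii).

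*Counting solutions.* Fix a feasible policy of cost at most $\alpha$. In a given scenario, call a node $u\in V_j$ *heavy* if $I(u)\ge\varepsilon\alpha$. At most $\alpha$ units reach each layer, so each layer has at most $1/\varepsilon$ heavy nodes. The observed node $v\in V_j$ is always heavy, since Lemma 2.1 and (4.2) give

$$
1\le I(v)+\left(\frac1\alpha-\varepsilon\right)\alpha .
$$

A *prefix* is a path from the root to $V_{j_0}$. All prefixes are equally likely under the walk. Call a prefix *clean* if, for each $j_0\le j<H+L$, its node in $V_j$ has exactly one heavy predecessor. That predecessor is then its node in $V_{j+1}$.

The heavy nodes of $V_{j+1}$ are fixed before the walk enters $V_j$. Each heavy node other than the observed one shares at most a fraction $\delta_j$ of the observed node's successors. So the condition fails at $V_j$ with probability at most $\delta_j/\varepsilon$. By (4.1), at least half of the prefixes are clean.

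Extend each clean prefix to a full path arbitrarily. The last-stage decision on that path contains the variables $t_u$, so it determines all the heavy nodes. Given these, a clean prefix can be recovered from its endpoint by repeatedly moving to the unique heavy predecessor. The endpoint is heavy, so one last-stage decision serves at most $1/\varepsilon$ clean prefixes.

The number of last-stage decisions is therefore at least $\varepsilon/2$ times the number of prefixes. The part of the network from $V_{j_0}$ onward does not depend on $K$. Thus each prefix has a bounded number of extensions, and (iii) follows. □

### 4.2 Proof of Theorem 4.1.

Choose a prime power $q\ge4$ with $1/\theta_r+4/q<1/\alpha$. Apply Lemma 4.1 with $M=q^2$, and then Proposition 4.1. □

We make three comments.

(i) Singletons are not essential. Let $\mathcal U\subset\mathbb R^r_+$ be any compact convex set whose symmetry and translation factor satisfy $1+\rho/s<\alpha<\theta_r$. Replace the set at the root by $\eta\,\mathcal U$ with $\eta>0$, so that the network has parameters $s$ and $\rho$. Every $\boldsymbol e_i$ is the bundle of some terminal node, so the new optimum is at most $1+O(\eta)$. Fixing the realization at the root turns a policy for the new instance into one for the old. Hence, for small $\eta$, the guarantee in (2.2) requires $\kappa|\mathcal P|$ solutions.

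(ii) The variables $t_u$ convert a count of plans into a count of last-stage solutions. Without them, the same proof shows that $\kappa|\mathcal P|$ plans are needed.

(iii) For the expected-cost problem of [6] there is no finite threshold, for an elementary reason. Take one row, $y_2\ge b$, with cost $y_2$. Give the root $M$ successors with demands $R^j$ and probabilities proportional to $R^{-j}$, where $R>1$. A policy with fewer than $M$ solutions serves some demand with a decision meant for a larger one. Its expected cost is at least $R/M$ times the optimum.

## 5. Tightness of the bound.

In this section, we show that the dependence on the network disappears once the ratio exceeds $\sqrt r$.

**THEOREM 5.1** *There is an absolute constant $C$ with the following property. Let $r\ge1$, $0<\varepsilon\le1$ and $N=\lfloor\exp(C(r/\varepsilon)^8)\rfloor$. Every instance of (2.1) with at most $r$ uncertain rows satisfies*

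$$
z_N\le(1+\varepsilon)\sqrt r\;z_{\rm Adapt}.
$$

*This remains true if the infimum defining $z_N$ is restricted to policies with at most $N$ plans.*

### 5.1 Mixing rules.

Consider a finite rooted tree with all leaves at the same depth, in which each leaf $v$ carries a vector $\boldsymbol\xi_v\in\mathbb R^r_+$. Write $v[k]$ for the ancestor of $v$ at depth $k$.

A *mixing rule* assigns to each leaf $v$ a distribution $\lambda(\cdot\mid v)$ on the leaves such that, for every $k$, the law of $u[k]$ under $u\sim\lambda(\cdot\mid v)$ depends only on $v[k]$. The mixing rules form a polytope. The *size* of a rule is the number of distinct distributions $\lambda(\cdot\mid v)$. The rule is *$\alpha$-covering* if

$$
\alpha\sum_u\lambda(u\mid v)\,\boldsymbol\xi_u\ge\boldsymbol\xi_v\qquad\text{for all leaves }v .
$$

**LEMMA 5.1** *Let $\alpha\ge1$. Suppose that every such tree with strictly positive leaf vectors has an $\alpha$-covering rule of size at most $N$. Then, in every instance with at most $r$ uncertain rows, the infimum cost of feasible policies with at most $N$ plans is at most $\alpha z_{\rm Adapt}$.*

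PROOF. On a fixed tree, the rules of size at most $N$ form a compact set. By perturbing the leaf vectors and passing to a limit, the hypothesis extends to nonnegative vectors.

Fix $\eta>0$ and a node $v$ of the network. Choose $\boldsymbol b^\circ\in\mathcal U_v$ that is positive in every coordinate not identically zero on $\mathcal U_v$. For $\boldsymbol b\in\mathcal U_v$, the point $\boldsymbol b'=(\boldsymbol b+\eta\boldsymbol b^\circ)/(1+\eta)$ lies in $\mathcal U_v$, and $(1+\eta)\boldsymbol b'$ dominates a relative neighborhood of $\boldsymbol b$. By compactness, we can round each $\boldsymbol b\in\mathcal U_v$ to a point $\hat{\boldsymbol b}$ in a finite subset of $\mathcal U_v$ so that $\boldsymbol b\le(1+\eta)\hat{\boldsymbol b}$.

Rounding stage by stage maps each scenario $\omega$ to a scenario $\hat\omega$. The prefixes of the rounded scenarios form a finite tree. Label each leaf with the uncertain coordinates of its total right-hand side, padded with zeros if necessary. Let $\lambda$ be an $\alpha$-covering rule of size at most $N$ for this tree.

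Take a feasible policy of cost $z$, and let $\boldsymbol Y(u)$ be its plan in scenario $u$. Define

$$
\tilde{\boldsymbol Y}(\omega)=(1+\eta)\,\alpha\sum_u\lambda(u\mid\hat\omega)\,\boldsymbol Y(u).
$$

The component $\tilde{\boldsymbol y}_k$ depends only on $\omega[k]$, because $\lambda$ is a mixing rule. The uncertain rows hold by the covering property. The other rows hold because their right-hand sides are constant and nonnegative, and $(1+\eta)\alpha\ge1$. Sign constraints are preserved. The new policy has at most $N$ plans and costs at most $(1+\eta)\alpha z$. Let $\eta\to0$ and $z\to z_{\rm Adapt}$. □

### 5.2 The policy.

Fix a tree of depth $T-1$ with strictly positive leaf vectors. Give each leaf $\ell$ the $r$ children $(\ell,1),\dots,(\ell,r)$, and let $\Omega$ be the new set of leaves. For $v=(\ell,i)$, write $i(v)=i$ and $w(v)=(\boldsymbol\xi_\ell)_i$. For a mixing rule on the extended tree, define its *coverage* of $v$ as

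$$
\Gamma(\lambda,v)=\sum_{u:\ i(u)=i(v)}\lambda(u\mid v)\,\frac{w(u)}{w(v)} .
$$

Forgetting the last level gives a mixing rule on the original tree, of no larger size. That rule is $\alpha$-covering if $\Gamma(\lambda,v)\ge1/\alpha$ for all $v\in\Omega$. We use the parameters

$$
\delta=\frac\varepsilon8,\qquad\gamma=\frac\delta r,\qquad J=\left\lceil\frac{8r^6}{\delta^7}\right\rceil .
$$

Let $\mu$ be a distribution of full support on $\Omega$, and let $\Delta$ be the probability simplex in $\mathbb R^r$. Let $\boldsymbol f_k(v)\in\Delta$ be the conditional law of $i(\cdot)$ under $\mu$ given $v[k]$. This is a martingale with $\boldsymbol f_T(v)=\boldsymbol e_{i(v)}$. Put $E_k=\mathbb E_\mu\|\boldsymbol f_k\|^2$. Then

$$
\frac1r\le E_0\le\dots\le E_T=1,\qquad\mathbb E_\mu\|\boldsymbol f_k-\boldsymbol f_j\|^2=E_k-E_j\quad(j\le k).\tag{5.1}
$$

A *forecast* $g$ is a sequence of maps $\boldsymbol g_0,\dots,\boldsymbol g_T:\Omega\to\mathbb R^r_+$ in which $\boldsymbol g_k(v)$ depends only on $v[k]$. With $G(\boldsymbol p,\boldsymbol p')=\gamma+\boldsymbol p^T\boldsymbol p'$, define

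$$
\lambda^+_g(u\mid v)=\mu(u)\prod_{k=1}^T\frac{G(\boldsymbol f_k(u),\boldsymbol g_k(v))}{G(\boldsymbol f_{k-1}(u),\boldsymbol g_k(v))}.\tag{5.2}
$$

Define $\lambda^-_g$ by the same formula with $\boldsymbol g_{k-1}(v)$ in place of $\boldsymbol g_k(v)$, and let $\lambda_g=\frac12(\lambda_g^++\lambda_g^-)$.

By the martingale property, the $k$-th factor in (5.2) has mean 1 under $\mu$ given $u[k-1]$. The probability of $u[k]$ is therefore $\mu(u[k])$ times the first $k$ factors, and it depends on $v$ only through $v[k]$. The same holds for $\lambda_g^-$, so all three are mixing rules. Informally, they tilt each step of $u$ toward the rows that the forecast considers likely.

The next lemma is the source of the square root.

**LEMMA 5.2** *Suppose that $g$ takes values in $\Delta$ and that $\mathbb E_\mu\|\boldsymbol g_k-\boldsymbol f_k\|^2\le1/J$ for all $k$. Then*

$$
\mathbb E_{v\sim\mu}\,\Gamma(\lambda_g,v)\ge\frac{1-2\delta}{\sqrt r}.
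$$

PROOF. Let $\mathcal S=\{(u,v)\in\Omega^2\mid i(u)=i(v)\}$ and $\mathbb Q(u,v)=\lambda_g^+(u\mid v)\,\lambda_g^-(v\mid u)$. Exchange the names $u$ and $v$ in the term that comes from $\lambda_g^-$, and apply the arithmetic-geometric mean inequality:

$$
\begin{aligned}
\mathbb E_\mu\Gamma(\lambda_g,\cdot)&=\frac12\sum_{\mathcal S}\left[\mu(v)\lambda^+_g(u\mid v)\frac{w(u)}{w(v)}+\mu(u)\lambda^-_g(v\mid u)\frac{w(v)}{w(u)}\right]\\
&\ge\sum_{\mathcal S}\sqrt{\mu(u)\mu(v)\,\mathbb Q(u,v)} .
\end{aligned}\tag{5.3}
$$

The function $\mathbb Q$ is a probability distribution on $\Omega^2$. It is obtained by drawing $v[1],u[1],v[2],u[2],\dots$ in this order, with the steps of $v$ taken from $\lambda_g^-(\cdot\mid u)$ and those of $u$ from $\lambda_g^+(\cdot\mid v)$.

Let $\mathbb P$ be the same distribution for the exact forecast $g=f$. The two products then telescope against each other:

$$
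\begin{aligned}
\frac{\mathbb P(u,v)}{\mu(u)\mu(v)}&=\prod_{k=1}^T\frac{G(\boldsymbol f_{k-1}(u),\boldsymbol f_k(v))}{G(\boldsymbol f_{k-1}(u),\boldsymbol f_{k-1}(v))}\cdot\frac{G(\boldsymbol f_k(u),\boldsymbol f_k(v))}{G(\boldsymbol f_{k-1}(u),\boldsymbol f_k(v))}\\
&=\frac{\gamma+\mathbf 1_{\mathcal S}(u,v)}{\gamma+E_0}.
\end{aligned}\tag{5.4}
$$

Since $E_0\ge1/r$, it follows that

$$
\mathbb P(u,v)\le r\,\mu(u)\mu(v),\qquad\mathbb P(\mathcal S)\ge1-\gamma r=1-\delta .\tag{5.5}
$$

We next show that $\mathbb Q$ is close to $\mathbb P$, starting with a single step. Let $\boldsymbol p'$ be a random point of $\Delta$ with mean $\boldsymbol p$, and fix $\boldsymbol f,\boldsymbol g\in\Delta$. Consider the densities

$$
\phi=\frac{G(\boldsymbol p',\boldsymbol f)}{G(\boldsymbol p,\boldsymbol f)},\qquad\psi=\frac{G(\boldsymbol p',\boldsymbol g)}{G(\boldsymbol p,\boldsymbol g)} .
$$

We have $\psi\ge\gamma/2$, and

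$$
\phi-\psi=(\boldsymbol p'-\boldsymbol p)^T\left[\frac{\boldsymbol f-\boldsymbol g}{G(\boldsymbol p,\boldsymbol f)}+\frac{\boldsymbol p^T(\boldsymbol g-\boldsymbol f)}{G(\boldsymbol p,\boldsymbol f)\,G(\boldsymbol p,\boldsymbol g)}\,\boldsymbol g\right].
$$

The vector in brackets has norm at most $2\gamma^{-2}\|\boldsymbol f-\boldsymbol g\|$. Using $\ln t\le t-1$ and $\mathbb E\phi=\mathbb E\psi=1$, we obtain

$$
\mathbb E\left[\phi\ln\frac\phi\psi\right]\le\mathbb E\left[\frac{(\phi-\psi)^2}\psi\right]\le8\gamma^{-5}\,\|\boldsymbol f-\boldsymbol g\|^2\,\mathbb E\|\boldsymbol p'-\boldsymbol p\|^2 .\tag{5.6}
$$

Now apply the chain rule for relative entropy to the $2T$ successive draws. By (5.6), the draw of $u[k]$ contributes at most

$$
8\gamma^{-5}\,\mathbb E_{\mathbb P}\Big[\|\boldsymbol f_k(v)-\boldsymbol g_k(v)\|^2\cdot\mathbb E_\mu\big[\|\boldsymbol f_k-\boldsymbol f_{k-1}\|^2\,\big|\,u[k-1]\big]\Big].
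$$

By (5.5), we may replace $\mathbb P$ by $r$ times the product measure, under which the two factors are independent. The contribution is thus at most $8r\gamma^{-5}(E_k-E_{k-1})/J$. The draw of $v[k]$ obeys the same bound, with $\boldsymbol f_{k-1}(u)-\boldsymbol g_{k-1}(u)$ as the forecast error. Summing over $k$ gives a bound that does not involve $T$:

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{16r}{\gamma^5J}\le2\delta^2 .
$$

Pinsker's inequality (see [7]) states that $\sum(\mathbb P-\mathbb Q)^+\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$, and the right side is at most $\delta$. With (5.3) and (5.5), this yields

$$
\sqrt r\;\mathbb E_\mu\Gamma(\lambda_g,\cdot)\ge\sum_{\mathcal S}\sqrt{\mathbb P\,\mathbb Q}\ge\sum_{\mathcal S}\min(\mathbb P,\mathbb Q)\ge\mathbb P(\mathcal S)-\delta\ge1-2\delta .\qquad\square
$$

### 5.3 Proof of Theorem 5.1.

The proof has three steps. We first find accurate forecasts that are updated at most $J$ times. We then choose $\mu$ so that the average bound of Lemma 5.2 becomes a bound at every leaf. Finally, we round the forecasts.

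*Step 1: few updates.* Set $E_{-1}=0$ and $t_0=0$. Call a schedule $t=(t_1,\dots,t_J)\in\{0,\dots,T\}^J$ *admissible* for $\mu$ if

$$
E_{t_j-1}\le j/J\le E_{t_j},\qquad j=1,\dots,J .\tag{5.7}
$$

One admissible schedule is $t_j=\min\{k\mid E_k\ge j/J\}$. A schedule defines the forecast

$$
\boldsymbol g_k=\boldsymbol f_{\sigma(k)},\qquad\sigma(k)=\max\{t_j\mid0\le j\le J,\ t_j\le k\}.
$$

Write $\lambda_{\mu,t}$ for the resulting rule $\lambda_g$.

Suppose that $t$ is admissible. Given $k$, let $j$ be the largest index with $t_j\le k$. Then $E_{\sigma(k)}\ge j/J$. Also $E_k\le(j+1)/J$: this follows from $k\le t_{j+1}-1$ if $j<J$, and from $E_k\le1$ if $j=J$. By (5.1), $\mathbb E_\mu\|\boldsymbol g_k-\boldsymbol f_k\|^2\le1/J$. So Lemma 5.2 applies to $\lambda_{\mu,t}$. Coverage is linear in the rule, and hence the same bound holds for every rule in

$$
\Lambda(\mu)=\operatorname{conv}\{\lambda_{\mu,t}\mid t\text{ admissible for }\mu\}.
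$$

*Step 2: the choice of $\mu$.* Every coverage lies in $[0,W]$, where $W=\max w/\min w$. Put $\zeta=\delta/(W\sqrt r)$. Let $\mathcal M$ be the set of distributions $(1-\zeta)\nu+\zeta\nu_0$, where $\nu_0$ is uniform on $\Omega$ and $\nu$ is arbitrary. On the product of $\mathcal M$ with the polytope of mixing rules, consider the correspondence

$$
(\mu,\lambda)\ \mapsto\ \Big(\operatorname*{arg\,min}_{\mu'\in\mathcal M}\mathbb E_{\mu'}\Gamma(\lambda,\cdot)\Big)\times\Lambda(\mu).
$$

Its values are nonempty and convex. The first factor has a closed graph because the objective is continuous. So does the second: there are finitely many schedules, (5.7) is a closed condition on $\mu$, and $\lambda_{\mu,t}$ is continuous on $\mathcal M$ for each fixed $t$.

By Kakutani's theorem [10], a correspondence from a nonempty compact convex subset of Euclidean space to itself, with nonempty convex values and a closed graph, has a fixed point. At a fixed point $(\mu,\lambda)$,

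$$
\frac{1-2\delta}{\sqrt r}\le\mathbb E_\mu\Gamma(\lambda,\cdot)=\min_{\mu'\in\mathcal M}\mathbb E_{\mu'}\Gamma(\lambda,\cdot)\le\min_v\Gamma(\lambda,v)+\zeta W .
$$

Therefore

$$
\Gamma(\lambda,v)\ge\frac{1-3\delta}{\sqrt r}\qquad\text{for all }v\in\Omega .\tag{5.8}
$$

*Step 3: rounding.* The rule $\lambda$ may combine many admissible schedules, but together they use few maps $\boldsymbol f_k$. Indeed, fix $j\ge1$ and an admissible $t$. If $E_{t_j}>j/J$, then (5.7) forces $t_j=\min\{k\mid E_k>j/J\}$. Otherwise $E_{t_j}=j/J$, and all maps $\boldsymbol f_k$ with $E_k=j/J$ coincide, by (5.1) and full support. So, besides the constant $\boldsymbol f_0$, all admissible forecasts are made from one collection of at most $2J$ maps.

Put $Z=\lceil(J+1)/(\gamma\delta)\rceil$. In each rule $\lambda_{\mu,t}$, round every coordinate of the forecast down to a multiple of $1/Z$, leaving the terms $\boldsymbol f_k(u)$ and $\boldsymbol f_{k-1}(u)$ in (5.2) unchanged. Let $\hat\lambda$ combine the resulting rules with the same weights as $\lambda$. A rounded forecast is a forecast, so $\hat\lambda$ is a mixing rule. It depends on $v$ only through at most $2J$ rounded vectors. Its size is therefore at most

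$$
(Z+1)^{2Jr}=\exp\!\big(O((r/\delta)^7\ln(r/\delta))\big)\le\exp\!\big(C(r/\varepsilon)^8\big).
$$

It remains to bound the loss from rounding. In each of $\lambda_g^+$ and $\lambda_g^-$, the indices $1,\dots,T$ split into at most $J+1$ intervals on which the forecast used is constant. On each interval, the product in (5.2) telescopes to a single ratio $G(\boldsymbol p',\boldsymbol g)/G(\boldsymbol p,\boldsymbol g)$ with $\boldsymbol p,\boldsymbol p'\in\Delta$. Rounding does not increase the denominator. It lowers the numerator, which is at least $\gamma$, by at most $1/Z$. Hence

$$
\hat\lambda(u\mid v)\ge\left(1-\frac1{\gamma Z}\right)^{J+1}\lambda(u\mid v)\ge(1-\delta)\,\lambda(u\mid v).
$$

With (5.8), this gives

$$
\Gamma(\hat\lambda,v)\ge\frac{1-4\delta}{\sqrt r}=\frac{1-\varepsilon/2}{\sqrt r}\ge\frac1{(1+\varepsilon)\sqrt r}\qquad\text{for all }v\in\Omega .
$$

The original tree thus has a $(1+\varepsilon)\sqrt r$-covering rule of size at most $N$. Lemma 5.1 completes the proof. □

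## 6. Extension to the semidefinite cone.

Section 7 of [6] extends the model to conic constraints. We consider (2.1) with the inequality taken in the cone $\mathbb S^n_+\times\mathbb R^{m}_+$ and all uncertainty sets contained in $\mathbb S^n_+\times\{\boldsymbol 0\}$. Thus there is one uncertain matrix inequality of order $n$, together with any number of balance rows.

**THEOREM 6.1** *In this model, $z_1\le n\,z_{\rm Adapt}$ for every instance. Conversely, for each $n\ge20$ there is $\kappa>0$ such that, for all sufficiently large $K$, some $K$-stage instance with singleton uncertainty sets and $z_{\rm Adapt}=1$ satisfies (ii) and (iii) of Theorem 4.1 with $\alpha=n/20$. The constants depend only on $n$.*

PROOF. For the first claim we use the determinant argument from optimal design (Kiefer and Wolfowitz [13]). Let $\mathcal C$ be the convex hull of the total right-hand-side matrices. If $\mathcal C=\{\boldsymbol 0\}$, any plan of a feasible policy is a feasible static solution. Otherwise, restrict to the span of the ranges of these matrices, and let $\boldsymbol X^*$ maximize the determinant over $\mathcal C$.

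First-order optimality gives $\operatorname{tr}((\boldsymbol X^*)^{-1}\boldsymbol X)\le n$, and hence $\boldsymbol X\preceq n\boldsymbol X^*$, for all $\boldsymbol X\in\mathcal C$. Write $\boldsymbol X^*$ as a convex combination of the matrices of finitely many scenarios. Take the same combination of the plans of a feasible policy and multiply it by $n$. The result is a feasible static solution whose cost is at most $n$ times that of the policy.

For the second claim, allow the labels $\boldsymbol\xi_u,\boldsymbol\pi_u$ to be positive semidefinite matrices, paired by the trace inner product. Lemma 2.1 remains valid, because pairing a matrix inequality with $\boldsymbol\pi_v\succeq\boldsymbol 0$ preserves it. The proof of Proposition 4.1 then applies without change.

By Bertrand's postulate, there is a prime $q$ with $n/4<q\le n/2$, and it satisfies $q\ge7$. Consider the $q^2$ unit vectors

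$$
\Big(q^{-1/2}\exp\big(2\pi\mathrm i\,(jt^2+j't)/q\big)\Big)_{t=0}^{q-1},\qquad0\le j,j'<q,
$$

which are familiar from mutually unbiased bases [18]. A quadratic Gauss sum modulo an odd prime has modulus $\sqrt q$, and a nontrivial linear sum vanishes. So distinct vectors have inner product of modulus at most $q^{-1/2}$.

View them as unit vectors $\boldsymbol z_u\in\mathbb R^{2q}\subseteq\mathbb R^n$. The real inner product is the real part of the complex one, so $(\boldsymbol z_u^T\boldsymbol z_v)^2\le1/q$ for $u\ne v$. The labels $\boldsymbol\xi_u=\boldsymbol\pi_u=\boldsymbol z_u\boldsymbol z_u^T$ define a $(1/q)$-separated family of $q^2$ trees of depth zero. Since $n/20<q/5$, Proposition 4.1 applies. □

## 7. Conclusions.

In this paper, we located the point at which finite adaptability stops depending on the horizon, for adaptive linear problems with continuous variables and nonnegative right-hand sides. With $r$ uncertain rows, every ratio above $\sqrt r$ is attainable with a bounded number of plans. For ratios below $\theta_r$, which equals $\sqrt r$ for perfect squares, the one-solution-per-path count of Bertsimas, Goyal and Sun is optimal in the worst case up to a constant factor.

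Three questions remain. We do not know where $\alpha^*(r)$ lies in $[\theta_r,\sqrt r]$ when $r$ is not a square. Our lower bound uses a growing number of balance rows, so the threshold may be smaller when the total number of rows is fixed. Finally, Theorem 5.1 rests on a fixed-point argument, and it is open whether a comparable policy can be computed efficiently.
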